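# A Short Consistency Proof for Cluster-Robust Standard Errors with Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied regressions often combine clustered errors with a number of controls comparable to the sample size. D'Adamo (2018) proposed a variance estimator for this setting and proved it consistent, allowing for misspecification bias. We give a short, self-contained proof of that theorem in its general form. The proof bounds the bias and variance of the feasible estimator directly. It uses no intermediate estimator and no limit theory for the regression coefficient. It also yields a finite-sample mean squared error bound under strict exogeneity. Finally, we show that the original row-sum condition can be replaced by an eigenvalue condition, even under misspecification.

## 1 Introduction

Researchers who report clustered standard errors often also include many fixed effects, interactions or series terms. Residuals are then poor stand-ins for the errors, and the standard errors of Liang and Zeger (1986) can be inconsistent. The problem is usually studied in the model

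$$
y_i=\beta'x_i+\gamma'w_i+u_i,\qquad i=1,\dots,n, \tag{1}
$$

where $x_i$ has fixed dimension $d$ and the dimension of $w_i$ may be proportional to $n$. Building on Cattaneo, Jansson and Newey (2018, CJN hereafter), D'Adamo (2018) constructed a corrected variance estimator for clustered errors. The main theorem of that paper, Theorem 3, states that this estimator is consistent. Its general form, Theorem 3\*, allows (1) to be only an approximation to the conditional mean.

This paper proves the general theorem from three observations.

1. The residual vector is a projection of the error vector, so each entry of the feasible estimator is already a quadratic form in the errors.
2. The weight matrix of this form tends to zero in Frobenius norm.
3. Estimating $\beta$ changes the projection by a matrix of rank at most $d$. It therefore changes the covariance matrix of the residuals by a bounded amount in Frobenius norm.

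The same vanishing norm thus controls both variance and bias, which settles the strictly exogenous case. The additional terms due to misspecification are controlled by one nonnegative sum, to which we apply Markov's inequality.

The original proof, modelled on that of CJN, replaces the residuals by infeasible ones. It bounds the variance of the resulting estimator through fourfold sums over index triples. It then justifies the replacement using a tightness bound, four remainder estimates and the $\sqrt n$-consistency of $\hat\beta$, which rests on two lemmas from the supplement to CJN. We need neither those sums nor the replacement. We do retain from these two papers the decomposition of the regressors and of the approximation error by conditioning on the controls.

The closest recent work is Jing and Mikusheva (2026), who study the same estimator as an instance of Rao's (1970) minimum norm quadratic unbiased estimation. They use the Frobenius norm and an eigenvalue condition, so observation 2 is not new. For one-way clustering their argument has three parts: a law of large numbers for an estimator built from the true errors (their Lemma 2), a comparison with an estimator that uses the true $\beta$ (Theorem 1), and the replacement of $\beta$ by its estimate (deferred to Lemma OA.1 of their online appendix). Here one bias–variance calculation does the work of all three. They allow multi-way clustering, large clusters and singular systems, which we do not treat. They assume strict exogeneity, however, so their results do not contain Theorem 3\*.

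Two other ingredients have precedents. The variance bound for quadratic forms is classical (see Whittle, 1960), and we include its short proof. The exact projection formula for the residuals is used by Dobriban and Su (2018) and Chen (2026a), for estimators whose correction involves all the regressors. D'Adamo's correction involves only the controls, and observation 3 bridges the difference.

Section 2 sets up the notation and Section 3 lists the assumptions. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2 Framework and Motivation

We suppress the index $n$ and stack (1) as $y=X\beta+W\gamma+u$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute row sum. We write $\langle A,B\rangle=\operatorname{tr}(A'B)$.

Let $M$ be the orthogonal projection onto the orthogonal complement of the columns of $W$. Let $\hat V=MX$, with rows $\hat v_i'$, and let $\hat\Gamma=\hat V'\hat V/n$. The OLS estimator is $\hat\beta=(\hat V'\hat V)^{-1}\hat V'y$.

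Let $P$ be the orthogonal projection onto the columns of $\hat V$. Its range lies in that of $M$, so $N=M-P$ is an orthogonal projection. Since $NX=0$ and $NW=0$, the OLS residuals $\hat u=Ny$ satisfy

$$
\hat u=Nu,\qquad PN=0,\qquad \|P\|_F^2\le d. \tag{2}
$$

The clusters $\mathcal T_1,\dots,\mathcal T_G$ partition $\{1,\dots,n\}$, and $m$ is the size of the largest. A subscript $g$ selects the rows in $\mathcal T_g$, and $B_{gh}$ is the $(g,h)$ block of an $n\times n$ matrix $B$. Let $\mathcal B$ be the space of block-diagonal matrices. The orthogonal projection $\mathcal D$ onto $\mathcal B$ sets all off-diagonal blocks to zero.

Listing the within-cluster entries identifies $\mathcal B$ isometrically with $\mathbb R^L$, where $L=\sum_g(\#\mathcal T_g)^2$. An $L\times L$ matrix $\kappa$ therefore acts on $\mathcal B$. For a symmetric $\kappa$ that depends only on $W$, D'Adamo's class of estimators is

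$$
\hat\Sigma(\kappa)=\frac1n\,\hat V'\big[\kappa\,\mathcal D(\hat u\hat u')\big]\hat V. \tag{3}
$$

The choice $\kappa=I_L$ gives the Liang–Zeger estimator.

Partialling out the controls distorts within-cluster covariances through the map

$$
\mathcal M:\mathcal B\to\mathcal B,\qquad \mathcal M B=\mathcal D(MBM).
$$

This map is self-adjoint and positive semidefinite. In D'Adamo's notation its matrix is $\mathbf S_n'(\mathbf M_n\otimes\mathbf M_n)\mathbf S_n$; the operator form appears in Jing and Mikusheva (2026) and Chen (2026b). The corrected estimator undoes the distortion:

$$
\kappa^{\mathtt{CR}}=\mathcal M^{-1},\qquad \hat\Sigma^{\mathtt{CR}}=\hat\Sigma(\kappa^{\mathtt{CR}}).
$$

We set $\kappa^{\mathtt{CR}}=0$ when $\mathcal M$ is singular.

## 3 Assumptions

Let $\mathcal W$ be a $\sigma$-field with respect to which $W$ is measurable, and let $\mathcal F$ be generated by $\mathcal W$ and $X$. Define

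$$
R=\mathbb E[u|\mathcal F],\qquad r=\mathbb E[u|\mathcal W],\qquad U=u-R,
$$

$$
V=X-\mathbb E[X|\mathcal W],\qquad Q=\mathbb E[X|\mathcal W]-W\,\mathbb E[W'W]^{-1}\mathbb E[W'X].
$$

In particular, $\hat V=M(V+Q)$. The approximation errors are measured by

$$
\varrho=\mathbb E\|R\|^2/n,\qquad \rho=\mathbb E\|r\|^2/n,\qquad \chi=\mathbb E\|Q\|_F^2/n.
$$

The matrix to be estimated is

$$
\Sigma=\hat V'\Omega\hat V/n,\qquad \Omega=\mathbb E[UU'|\mathcal F].
$$

**Assumption 1.** $m=O(1)$, and given $\mathcal W$ the pairs $(U_g,X_g)$, $g=1,\dots,G$, are independent.

**Assumption 2.** $\max_i\{\mathbb E[U_i^4|\mathcal F]+\mathbb E[\|V_i\|^4|\mathcal W]\}=O_p(1)$, where $V_i$ is row $i$ of $V$, and $\Sigma^{-1}=O_p(1)$.

**Assumption 3.** $\chi=O(1)$, $\ \varrho+n(\varrho-\rho)+n\chi\varrho=o(1)$, and $\max_i\|\hat v_i\|/\sqrt n=o_p(1)$.

Assumptions 1 and 3 are Assumptions 1\* and 3\* of D'Adamo (2018). Assumption 2 is part of Assumption 2\*, and we do not need the rest. The main text of that paper treats the strictly exogenous case $R=0$.

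Our bounds involve the following quantities:

$$
\mu^2=\max_g\mathbb E[\|U_g\|^4|\mathcal F],\qquad \nu^2=\max_g\mathbb E[\|V_g\|_F^4|\mathcal W],
$$

$$
\delta^2=\frac1{n^2}\sum_g\|\hat V_g\|_F^4,\qquad \tau=\frac{\nu+\|Q\|_F^2}{n}.
$$

## 4 Main Results

Theorems 1–3 below contain Theorems 1\*–3\* of D'Adamo (2018), and hence their unstarred versions. The first explains why $\Sigma$ is the target. We prove it for completeness, and no other proof uses it.

**Theorem 1.** *Under Assumptions 1–3, with $\Lambda=\hat\Gamma^{-1}\Sigma\hat\Gamma^{-1}$,*

$$
\Lambda^{-1/2}\sqrt n(\hat\beta-\beta)\overset{d}{\to}\mathcal N(0,I_d).
$$

The second identifies what an estimator in the class (3) estimates. Put

$$
\bar\Sigma(\kappa)=\frac1n\,\hat V'\big[\kappa\,\mathcal D(M\Omega M)\big]\hat V .
$$

Written out entry by entry, this is the leading term in D'Adamo's Theorem 2\*.

**Theorem 2.** *Under Assumptions 1–3, if $\|\kappa\|_\infty=O_p(1)$, then*

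$$
\hat\Sigma(\kappa)=\bar\Sigma(\kappa)+o_p(1).
$$

*When $R=0$, for every $n$ and all fixed unit vectors $a,c\in\mathbb R^d$,*

$$
\mathbb E\Big[\big(a'\{\hat\Sigma(\kappa)-\bar\Sigma(\kappa)\}c\big)^2\,\Big|\,\mathcal F\Big]\le 2(d+1)\,\mu^2\|\kappa\|^2\delta^2. \tag{4}
$$

Taking $\kappa=I_L$ gives D'Adamo's expansion of the Liang–Zeger estimator. Taking $\kappa=\kappa^{\mathtt{CR}}$ gives the main theorem.

**Theorem 3.** *Under Assumptions 1–3, if $\mathbb P[\lambda_{\min}(\mathcal M)>0]\to1$ and $\|\kappa^{\mathtt{CR}}\|_\infty=O_p(1)$, then*

$$
\hat\Sigma^{\mathtt{CR}}=\Sigma+o_p(1).
$$

### 4.1 Consistency under an eigenvalue condition

The row-sum condition is hard to verify, and D'Adamo (2018) examines it by simulation. Under strict exogeneity an eigenvalue bound suffices, as Jing and Mikusheva (2026) show and as (4) confirms. A short addition to our proof extends this to misspecified models.

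**Proposition 1.** *Theorem 3 remains true if $\|\kappa^{\mathtt{CR}}\|_\infty=O_p(1)$ is replaced by $\|\kappa^{\mathtt{CR}}\|=O_p(1)$. Moreover,*

$$
\lambda_{\min}(\mathcal M)\ge1-2\ell,\qquad \ell=\max_g\|(I-M)_{gg}\|.
$$

*Hence, under Assumptions 1–3, $\hat\Sigma^{\mathtt{CR}}$ is consistent if $\mathbb P[\ell\le\frac12-\varepsilon]\to1$ for some $\varepsilon>0$.*

For clusters of size one, the last condition is CJN's requirement that leverages stay below one half. Chen (2026b) discusses related leverage conditions for identification.

## 5 Conclusion

The consistency of D'Adamo's estimator follows from the mean and variance of one quadratic form, together with a first-moment bound for the approximation error. The row-sum condition is needed only for that last bound. For the corrected estimator it can be replaced there too by an eigenvalue condition. We have not examined whether the treatment of misspecification extends to the singular systems and multi-way clustering of Jing and Mikusheva (2026).

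# Appendix

Section A states two lemmas, Section B proves the results of Section 4, and Section C proves the lemmas. Section D covers zero restrictions within clusters.

We use Markov's inequality in conditional form: a nonnegative variable is $o_p(1)$, or $O_p(1)$, whenever its conditional mean is. The inverses of $\Sigma$ and $\hat\Gamma$ are used on the event that $\Sigma$ is nonsingular, whose probability tends to one.

## A Technical Lemmas

The first lemma is the classical variance bound.

**Lemma 1.** *Let $\xi\in\mathbb R^n$ have independent, mean-zero blocks with $\mathbb E\|\xi_g\|^4\le s^2$. Then $\mathbb E[\xi\xi']$ is block diagonal with spectral norm at most $s$. For every fixed symmetric matrix $B$,*

$$
\operatorname{Var}(\xi'B\xi)\le2s^2\|B\|_F^2.
$$

By Assumption 1, the law of $U$ given $\mathcal F$ is the product of the laws of the $U_g$ given $(X_g,\mathcal W)$. So Lemma 1 applies to $U$ given $\mathcal F$, with $s=\mu$. In particular,

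$$
\Omega\in\mathcal B,\qquad \|\Omega\|\le\mu .
$$

The second lemma collects direct consequences of the assumptions. The strictly exogenous case needs only part (a).

**Lemma 2.** *Under Assumptions 1–3:*

*(a) $\mu$, $\nu$ and $\|\hat V\|_F^2/n$ are $O_p(1)$, and $\delta=o_p(1)$.*

*(b) $\mathbb E[\|\hat V't\|^2/n\,|\,\mathcal W]\le\tau\|t\|^2$ for every $\mathcal W$-measurable $t\in\mathbb R^n$.*

*(c) $\|R-r\|$, $\ \tau\|r\|^2$ and $\|Pr\|$ are $o_p(1)$.*

## B Proof of Main Results

### B.1 Proof of Theorems 2 and 3

Fix unit vectors $a,c\in\mathbb R^d$, and put $p=\hat Va/\sqrt n$ and $q=\hat Vc/\sqrt n$. Let $A$ be the symmetric part of $\kappa\mathcal D(pq')$. It is block diagonal and $\mathcal F$-measurable. Since $\kappa$ and $\mathcal D$ are self-adjoint, $p'[\kappa\mathcal D(Z)]q=\langle A,Z\rangle$ for every symmetric $Z$. By (2), $\hat u=NU+b$ with $b=NR$. Therefore

$$
a'\{\hat\Sigma(\kappa)-\bar\Sigma(\kappa)\}c
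=\big\{U'NANU-\langle A,M\Omega M\rangle\big\}+\big\{2b'ANU+b'Ab\big\}. \tag{5}
$$

A symmetric matrix satisfies $\|\kappa\|\le\|\kappa\|_\infty$, so Lemma 2(a) gives

$$
\|A\|_F^2\le\|\kappa\|^2\sum_g\|p_g\|^2\|q_g\|^2\le\|\kappa\|^2\delta^2=o_p(1). \tag{6}
$$

**The first term of (5).** Given $\mathcal F$, the form $U'NANU$ has mean $\langle A,N\Omega N\rangle$. By Lemma 1 its variance is at most $2\mu^2\|NAN\|_F^2\le2\mu^2\|A\|_F^2$. For the bias, write

$$
M\Omega M-N\Omega N=P\Omega M+N\Omega P .
$$

By (2), the two matrices on the right are orthogonal to each other, and each has Frobenius norm at most $\mu\sqrt d$. The squared bias is thus at most $2d\mu^2\|A\|_F^2$, and

$$
\mathbb E\Big[\big(U'NANU-\langle A,M\Omega M\rangle\big)^2\,\Big|\,\mathcal F\Big]\le2(d+1)\mu^2\|A\|_F^2=o_p(1).
$$

When $R=0$ the second term of (5) vanishes, so this proves (4) and the strictly exogenous case.

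**The second term of (5).** For $z\in\mathbb R^n$ let $\Delta(z)=\sum_g\|A_{gg}\|\,\|z_g\|^2$. Because $A$ is block diagonal,

$$
|b'Ab|\le\Delta(b),\qquad \mathbb E[(b'ANU)^2|\mathcal F]\le\mu\|Ab\|^2\le\mu\|A\|\,\Delta(b).
$$

It therefore suffices to show that $\Delta(b)=o_p(1)$. Since $b=Mr+N(R-r)-Pr$, (6) and Lemma 2(c) give

$$
\Delta(b)\le2\Delta(Mr)+2\|A\|\big(\|R-r\|+\|Pr\|\big)^2=2\Delta(Mr)+o_p(1).
$$

Lemma 2(b), applied to coordinate vectors, and the Cauchy–Schwarz inequality give $\mathbb E[|p_iq_j|\,|\,\mathcal W]\le\tau$. Each entry of $A$ is a linear combination of such products. Its coefficients are $\mathcal W$-measurable and have absolute sum at most $\|\kappa\|_\infty$. Hence

$$
\max_{k,l}\mathbb E\big[|A_{kl}|\,\big|\,\mathcal W\big]\le C\tau,\qquad C=O_p(1), \tag{7}
$$

with $C=\|\kappa\|_\infty$. Each block of $A$ has at most $m^2$ entries, and $Mr$ is $\mathcal W$-measurable. By Lemma 2(c),

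$$
\mathbb E[\Delta(Mr)|\mathcal W]\le m^2C\tau\|r\|^2=o_p(1).
$$

Both terms of (5) are thus $o_p(1)$. Letting $a$ and $c$ range over the coordinate vectors proves Theorem 2.

Finally, $\Omega\in\mathcal B$, so $\mathcal D(M\Omega M)=\mathcal M\Omega$. Hence $\bar\Sigma(\kappa^{\mathtt{CR}})=\Sigma$ whenever $\mathcal M$ is invertible, which proves Theorem 3. ∎

### B.2 Proof of Theorem 1

Let $T=\Lambda^{-1/2}\hat\Gamma^{-1}$. Then $T\Sigma T'=I_d$, so $\|T\|^2=\|\Sigma^{-1}\|=O_p(1)$. The statistic in the theorem equals $T\hat V'(U+R)/\sqrt n$. Since $\hat V'=\hat V'P$, Lemma 2 gives

$$
\|\hat V'R\|/\sqrt n\le\big(\|\hat V\|_F/\sqrt n\big)\big(\|R-r\|+\|Pr\|\big)=o_p(1).
$$

Fix a unit vector $a$. Given $\mathcal F$, the variables $\zeta_g=a'T\hat V_g'U_g/\sqrt n$ are independent, have mean zero, and have variances summing to one. For such variables, the Berry–Esseen theorem bounds the Kolmogorov distance between the law of the sum and $\mathcal N(0,1)$ by six times the sum of the third absolute moments (Feller, 1971, Section XVI.5). By Cauchy–Schwarz,

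$$
\sum_g\mathbb E[|\zeta_g|^3|\mathcal F]\le\Big(\sum_g\mathbb E[\zeta_g^4|\mathcal F]\Big)^{1/2}\le\|T\|^2\mu\delta=o_p(1).
$$

Bounded convergence removes the conditioning, and the Cramér–Wold device completes the proof. ∎

### B.3 Proof of Proposition 1

Section B.1 used the row-sum condition only to obtain $\|\kappa\|=O_p(1)$ and (7). It is therefore enough to prove (7) again. If $\mathcal M$ is singular then $A=0$, so we work on the $\mathcal W$-measurable event where $\kappa=\mathcal M^{-1}$.

The map $\mathcal M$ commutes with transposition, and so does $\kappa$. Hence $\hat\Sigma^{\mathtt{CR}}$ is symmetric, and by polarization we may take $c=a$.

Let $k,l$ lie in the same cluster. With $e_k$ the $k$th coordinate vector, put $J=(e_ke_l'+e_le_k')/2$ and $B=\kappa J$. Then $B\in\mathcal B$ is symmetric, $\|B\|_F\le\|\kappa\|$, and

$$
A_{kl}=\langle J,\kappa\mathcal D(pp')\rangle=p'Bp.
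$$

Write $\sqrt n\,p=M\xi+f$, where $\xi=Va$ and $f=MQa$. Then

$$
nA_{kl}=\xi'MBM\xi+2f'BM\xi+f'Bf .
$$

Lemma 1 applies to $\xi$ given $\mathcal W$, with $s=\nu$. Thus $\Psi=\mathbb E[\xi\xi'|\mathcal W]$ lies in $\mathcal B$ and $\|\Psi\|\le\nu$. The correction designed for the errors now works for the regressors as well:

$$
\mathbb E[\xi'MBM\xi|\mathcal W]=\langle\kappa J,\mathcal M\Psi\rangle=\Psi_{kl}.
$$

Using also the variance bound of Lemma 1, we obtain

$$
n\,\mathbb E\big[|A_{kl}|\,\big|\,\mathcal W\big]
\le\nu+\|\kappa\|\Big(\sqrt2\,\nu+2\sqrt\nu\,\|Q\|_F+\|Q\|_F^2\Big)
\le(1+3\|\kappa\|)\,n\tau .
$$

This is (7) with $C=1+3\|\kappa\|$.

For the eigenvalue bound, let $H=I-M$ and take any $B\in\mathcal B$. Then

$$
\langle B,\mathcal MB\rangle=\|B\|_F^2-\operatorname{tr}(B'HB)-\operatorname{tr}(BHB')+\|HBH\|_F^2 .
$$

Here $\operatorname{tr}(B'HB)=\sum_g\operatorname{tr}(B_{gg}'H_{gg}B_{gg})\le\ell\|B\|_F^2$, and the same bound holds for $\operatorname{tr}(BHB')$. Hence $\lambda_{\min}(\mathcal M)\ge1-2\ell$. ∎

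## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

The covariance matrix is block diagonal by independence, and its $g$th block has norm at most $\mathbb E\|\xi_g\|^2\le s$. Next,

$$
\xi'B\xi=\sum_g\xi_g'B_{gg}\xi_g+2\sum_{g<h}\xi_g'B_{gh}\xi_h .
$$

The summands are uncorrelated. Indeed, two distinct diagonal terms are independent. An off-diagonal term has mean zero, and its product with any other term is linear in at least one block, so that product has mean zero too. For all $g,h$,

$$
\mathbb E(\xi_g'B_{gh}\xi_h)^2\le\|B_{gh}\|_F^2\,\mathbb E\big[\|\xi_g\|^2\|\xi_h\|^2\big]\le s^2\|B_{gh}\|_F^2 .
$$

Adding the variances gives the bound. ∎

### C.2 Proof of Lemma 2

(a) Both $\mu^2$ and $\nu^2$ are at most $m^2$ times the maximum in Assumption 2. Also $\|\hat V\|_F\le\|V\|_F+\|Q\|_F=O_p(\sqrt n)$, because $\mathbb E[\|V\|_F^2|\mathcal W]\le n\nu$ and $\mathbb E\|Q\|_F^2=n\chi$. Hence

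$$
\delta^2\le m\,\frac{\max_i\|\hat v_i\|^2}{n}\,\frac{\|\hat V\|_F^2}{n}=o_p(1).
$$

(b) With $z=Mt$ we have $\hat V't=\sum_gV_g'z_g+Q'z$. Given $\mathcal W$, the terms $V_g'z_g$ are independent with mean zero, and $Q'z$ is constant. So

$$
\mathbb E[\|\hat V't\|^2|\mathcal W]\le(\nu+\|Q\|_F^2)\|z\|^2\le n\tau\|t\|^2.
$$

(c) Since $r=\mathbb E[R|\mathcal W]$, we have $\rho\le\varrho$ and $\mathbb E\|R-r\|^2=n(\varrho-\rho)\to0$. Markov's inequality, applied separately to $\|Q\|_F^2$ and $\|r\|^2$, gives $\tau\|r\|^2=O_p(\varrho+n\chi\varrho)=o_p(1)$. By (b), it follows that $\|\hat V'r\|^2/n=o_p(1)$. Finally, $\|\Omega\|\le\mu$ implies $\Sigma\preceq\mu\hat\Gamma$, so

$$
\|Pr\|^2\le\|\hat\Gamma^{-1}\|\,\frac{\|\hat V'r\|^2}{n}\le\mu\|\Sigma^{-1}\|\,\frac{\|\hat V'r\|^2}{n}=o_p(1).\qquad ∎
$$

## D Extension to Within-Cluster Restrictions

Suppose $\Omega$ is known to vanish outside a fixed symmetric set of within-cluster positions. Let $\mathcal B$ now be the space of matrices supported on that set, and redefine $\mathcal D$, $L$ and $\mathcal M$ accordingly. Section B.1 uses only that $\mathcal D$ is a coordinate projection onto within-cluster positions and that $\Omega\in\mathcal B$. Theorems 2 and 3 therefore hold for the restricted estimator with the same proof.
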